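# The Cost of Tracking the Spectrum Holes Left by One SL(1) User

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-class access scheme of Chen et al., real-time users learn with SL(K). Best-effort users sense later in the slot, so they see real-time transmissions as ordinary busy slots. We ask how well a best-effort user can follow the channels that the learner leaves vacant from slot to slot. We answer this for one user of each class, a fixed number $C\ge3$ of channels, availabilities bounded away from 0 and 1, bounded mean SNRs, and a known horizon $T$. The minimax regret against the best vacant channel lies between constant multiples of $T^{3/5}(\ln T)^{-2/5}$ and $T^{3/5}\ln T$. The upper bound needs no knowledge of the channel statistics, and the lower bound holds even if they are all known. General switching-bandit bounds give the exponent $3/4$. With two channels, or with a real-time user that switches $O(\ln T)$ times, regret $\tilde O(\sqrt T)$ is attainable.

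**Keywords:** *Cognitive radio, multi-armed bandit, prioritized access, dynamic regret, spectrum holes.*

## 1. Introduction

A cognitive radio transmits in the gaps left by users of higher priority. When secondary users belong to different service classes, some of these gaps are produced by a learning algorithm. Chen *et al.* [1] introduced such a network. Real-time users rank channels by availability and sense first. Best-effort users rank channels by availability times mean SNR and sense afterwards. Both classes run the SL(K) policy of Gai and Krishnamachari [2], whose case $K=1$ is the UCB1 policy of Auer *et al.* [3].

Chen *et al.* average the real-time accesses into the channel statistics and compare each best-effort user with one fixed channel. Sankararaman *et al.* [4] and Wang and Li [5] also use a fixed assignment as the benchmark for prioritized users. That benchmark can be weak. Kalvit and Zeevi [6] showed that UCB1 divides its time evenly between two identical channels. A best-effort user that stays on either one then earns half of what the vacant channel offers.

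Moving benchmarks are studied in switching bandits. For bounded rewards with $S$ changes, Auer *et al.* [7, 8] obtain regret $\tilde O(\sqrt{ST})$. In our setting $S=\tilde O(\sqrt T)$, so this rate is $\tilde O(T^{3/4})$. Suk and Kpotufe [9] refine the bound to a sum of square roots of phase lengths. However, paying a square root for every run of the real-time user can cost order $T^{2/3}/\ln T$ (see the Remark in the Appendix).

We know of no earlier work that determines the cost of tracking the holes left by a learner. For one user of each class and at least three channels, under the assumptions of Section 2, we show that the minimax exponent is $3/5$. Our policy probes an apparently occupied channel at a rate that decays as the inverse square root of the waiting time. Related schedules appear in inspection theory [10], in switching bandits [8, 9], and in the channel back-off of Avner and Mannor [11]. What is new is the analysis of such a schedule against UCB1, which charges only for the holes that are noticed, and the proof that no policy has a better exponent.

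Section 2 gives the model. Section 3 presents the policy and the upper bound, Section 4 gives the lower bound, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. System Model and Problem Formulation

There are $C\ge2$ channels and $T$ slots. The primary network leaves channel $i$ idle in slot $t$ if $W_i(t)=1$, where $W_i(t)$ is Bernoulli with mean $\beta_i$. The SNR $\gamma_i(t)$ is exponential with mean $\sigma_i$. All these variables are independent. Put $\theta_i=\beta_i\sigma_i$. For fixed $\eta\in(0,1/4]$, let $\mathcal P_\eta$ be the set of instances $\Theta$ with
$$\eta\le\beta_i\le1-\eta,\qquad 0<\sigma_i\le1\qquad\text{for all }i.$$

The real-time user runs SL(1). It plays $A(t)=t$ for $t\le C$, and afterwards plays the channel with the largest index
$$U_i(t)=\hat\mu_i(n_i(t))+\sqrt{\frac{2\ln t}{n_i(t)}}. \tag{1}$$
Ties go to the smallest label. The *count* $n_i(t)$ is the number of its plays of $i$ before slot $t$, and $\hat\mu_i(n)$ is the mean of its first $n$ observations of $W_i$. We call the second term in (1) the *bonus*. A *run* is a maximal interval on which $A$ is constant, and $S$ is the number of switches.

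The best-effort user selects a channel $B(t)$. If $B(t)=A(t)$, it finds the channel busy and earns zero, without learning who occupied it. Every channel $i\ne A(t)$ is called *vacant*. On a vacant channel the user observes $W_i(t)$ and earns and observes $W_i(t)\gamma_i(t)$. Its policy $\pi$ may use $C$, $T$, its own history and private randomness. Its regret against the best vacant channel is
$$R^\pi(\Theta;T)=\mathrm E\sum_{t=1}^T\Big[\max_{i\ne A(t)}\theta_i-\theta_{B(t)}\mathbf 1\{B(t)\ne A(t)\}\Big]. \tag{2}$$
Each summand lies in $[0,1]$.

The best-effort user never observes $W_{A(t)}(t)$. We may therefore generate the real-time observations from separate i.i.d. Bernoulli *stacks* $X_{i,1},X_{i,2},\dots$, independent of the array $(W,\gamma)$ read by the best-effort user.

Throughout, $L=\ln T$. The symbols $O$, $\lesssim$ and $\asymp$ hide constants depending only on $C$ and $\eta$, and $\tilde O$ also hides powers of $L$. We assume that $T$ is large in terms of $C$ and $\eta$.

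## 3. Tracking Framework

### 3.1. The Real-time User

Two channels can be played at nearby times only if their indices are close. The next lemma bounds how often this happens. Part (a) concerns channels with small counts, and part (b) concerns moves to channels with large counts.

**Lemma 1:** Let $\Theta\in\mathcal P_\eta$ and consider only slots in $(C,T]$. With probability $1-O(1/T)$, the following hold for all integers $1\le y,m\le T$.

**(a)** There are $O(L\sqrt{my})$ slots $t$ such that $j=A(t)$ has $n_j(t)\le m$, and some $i\ne j$ with $n_i(t)\ge n_j(t)/2$ is played within distance $y$ of $t$.

**(b)** There are $O(LT\sqrt{y/m})$ slots $t$ such that some $i\ne A(t)$ with $n_i(t)\ge\frac12\min\{m,n_{A(t)}(t)\}$ is played in $(t,t+y]$.

*Proof:* see Appendix.

At any switch after the initialization, one of the two adjacent slots is counted in (a) with $y=1$ and $m=T$. On the same event, therefore,
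$$S\lesssim L\sqrt T. \tag{3}$$

### 3.2. The Best-effort User

The policy marks each channel as open or closed. The *age* $a_i\ge1$ of a closed channel is the number of slots since it was closed.

> **Algorithm 1: Age-based probing**
>
> **Init:** Set $h=\lceil L^2\rceil$ and $H=L^4\sqrt T$. All channels are open, and $q_i=Y_i=0$.
>
> **For** $t=1$ **to** $T$:
>
> **Step 1 (probe).** Select each closed channel $i$ with probability $1/(C\sqrt{a_i})$, these events being mutually exclusive. If the selected channel is found idle, reopen it.
>
> **Step 2 (regular selection).** If no probe was made, select the open channel with the largest $(Y_i+H)/q_i$, read as $+\infty$ when $q_i=0$. Add 1 to $q_i$ and add the reward to $Y_i$. If no channel is open, select any channel and discard the observation.
>
> **Step 3.** Close an open channel if its last $h$ sensings all found it busy.

A *spell* of a channel consists of the slots after a closing, up to and including the reopening slot, or up to $T$ if there is none. Define
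$$G=\sum_{\text{spells}}\sqrt{\text{length of the spell}}.$$
A hole that goes unnoticed does not end a spell, so $G$ has no separate term for it.

**Lemma 2:** Let $\Theta\in\mathcal P_\eta$ and fix any real-time path with $h(S+1)\le H/2$. Conditionally on this path, Algorithm 1 satisfies the following.

**(i)** Its regret is $O(\mathrm E[G]+HL)$.

**(ii)** With probability $1-O(T^{-2})$, there are at most $S+1$ spells, and for every power of two $a\le T$, each spell shorter than $2a$ has at most $y_a=\lceil 6CL\sqrt a/\eta\rceil$ slots in which its channel is vacant.

*Proof:* see Appendix.

**Theorem 1:** Fix $C\ge2$ and $\eta\in(0,1/4]$. Behind one SL(1) user, Algorithm 1 satisfies
$$\sup_{\Theta\in\mathcal P_\eta}R^\pi(\Theta;T)\lesssim T^{3/5}\ln T .$$

*Proof:* see Appendix.

**Corollary 1:** Let $\Theta\in\mathcal P_\eta$.

1. Replace SL(1) by any rule that uses only the real-time user's observations and always makes at most $S_0\le\sqrt T$ switches. Then Algorithm 1 has regret $O(\sqrt{(S_0+1)T}+L^5\sqrt T)$.
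2. If $C=2$, some policy has regret $O(L^3\sqrt T)$ behind SL(1).

*Proof:* The spells have total length at most $CT$. Lemma 2(ii) and the Cauchy–Schwarz inequality give $\mathrm E[G]\lesssim\sqrt{(S_0+1)T}$. The first claim now follows from Lemma 2(i).

For the second claim, stay on a channel until it is found busy $h$ times in a row, and then move to the other. Except with probability $2T(1-\eta)^h$, no $h$ successive vacant sensings of a channel are all busy. A stay on the vacant channel that begins during a run then lasts to the end of that run. Each run thus costs at most $h$ slots, and (3) applies. ∎

The first claim covers UCB2 [3] with a fixed parameter, which plays in $O(\ln T)$ epochs.

## 4. A Hard Instance

Let $C\ge3$ and $y=\lceil(TL)^{2/5}\rceil$. Define $\Theta_T\in\mathcal P_{1/4}$ as follows.

| Channel | $\beta_i$ | $\sigma_i$ | $\theta_i$ |
|---|---|---|---|
| $1$ | $1/2$ | $1$ | $1/2$ |
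| $2$ | $1/2-L/y$ | $1/4$ | below $1/8$ |
| $3,\dots,C$ | $1/4$ | $1$ | $1/4$ |

**Theorem 2:** Fix $C\ge3$. For large $T$, every best-effort policy behind one SL(1) user, even a policy that knows $\Theta_T$, satisfies
$$R^\pi(\Theta_T;T)\gtrsim T^{3/5}(\ln T)^{-2/5}.$$

*Proof:* see Appendix.

Informally, and ignoring logarithms, time splits into $T^{1/5}$ windows of length $T^{4/5}$. In a constant fraction of them, the real-time user leaves channel 1 for at least $T^{2/5}$ slots at unpredictable times. Finding these slots takes about $T^{2/5}$ probes, and missing them costs as much.

The instance uses the different rankings of the two classes. A user waiting on channel 2 would notice the learner's arrival there. But channel 2, although nearly optimal for real-time traffic, is a costly place for best-effort traffic to wait.

Theorems 1 and 2 together answer our question. For fixed $C\ge3$ and $\eta\in(0,1/4]$,
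$$T^{3/5}(\ln T)^{-2/5}\ \lesssim\ \inf_\pi\sup_{\Theta\in\mathcal P_\eta}R^\pi(\Theta;T)\ \lesssim\ T^{3/5}\ln T. \tag{4}$$

## 5. Conclusion

With at least three channels, and under the assumptions of Section 2, following the holes of one SL(1) user has minimax regret $T^{3/5}$ up to logarithms. The cost comes from the timing of the learner's exploration. It persists when all channel statistics are known, and it falls to $\tilde O(\sqrt T)$ when the learner plays in $O(\ln T)$ batches.

The bounds in (4) differ by a factor $(\ln T)^{7/5}$. They are worst-case bounds: the hard instance depends on $T$, and we claim no logarithmic regret for Algorithm 1 on a fixed instance. We have not determined the exponent for several users per class.

## Appendix

We repeatedly use the following identity, valid for $r<r'$:
$$\hat\mu_i(r')-\hat\mu_i(r)=\frac1{r'}\Big[\sum_{q=r+1}^{r'}(X_{i,q}-\beta_i)+(r'-r)(\beta_i-\hat\mu_i(r))\Big]. \tag{5}$$

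### Proof of Lemma 1

By Hoeffding's inequality, with probability $1-O(T^{-2})$,
$$\Big|\sum_{q=r+1}^{r'}(X_{i,q}-\beta_i)\Big|\le\sqrt{2L(r'-r)}\quad\text{for all }i\text{ and }0\le r<r'\le T. \tag{6}$$

Group the slots to be counted by $j=A(t)$, by the other channel $i$, and by the power of two $n$ with $n\le n_j(t)<2n$. Put $k=n$ in (a) and $k=\min\{m,n\}$ in (b). In both cases $n_i(t)\ge k/2$. We show that each group has size
$$O\big(Ln\sqrt{y/k}\big). \tag{7}$$
Summing over $n\le m$ then gives (a), and summing over $n\le T$ gives (b). A group has at most $n$ slots, so we may assume $y<k/4$.

**The indices are close.** Let $D=U_j-U_i$. For $t$ in the group, let $s$ be the nearest play of $i$ on the relevant side of $t$. Then $|s-t|\le y$ and $D(s)\le0\le D(t)$. Between $s$ and $t$ the indices change in three ways.

- Plays of $j$ change $U_j$ by $O(\sqrt{yL}/n+y\sqrt L/n^{3/2})=O(\sqrt{yL}/n)$, by (5) and (6).
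- Since $s,t\ge n/2$, the passage of time changes either bonus by $O(y/(n\sqrt k))=O(\sqrt y/n)$.
- If $s>t$, the count of $i$ does not change. If $s<t$, we are in case (a), so $k=n$ and the single play of $i$ changes $U_i$ by $O(\sqrt L/n)$.

Hence $0\le D(t)\le w/n$, where $w=c\sqrt{yL}\ge1$ for a suitable constant $c$.

**Closeness is rare.** We use a discrete version of the Tanaka argument for occupation times [12]. The link between local time and switching under index policies goes back to Mandelbaum [13].

Let $I$ be the interval of slots with $n\le n_j(t)<2n$ and $n_i(t)\ge k/2$. Membership in $I$ is known before each slot. For $t\in I$ write
$$D(t+1)-D(t)=\xi_t+d_t .$$
If $l=A(t)\in\{j,i\}$ yields the sample $X$, then $\xi_t=\pm(X-\beta_l)/(n_l(t)+1)$, with the plus sign for $j$. Otherwise $\xi_t=0$.

The remainder $d_t$ consists of bonus changes and terms $\pm(\beta_l-\hat\mu_l(r))/(r+1)$ with $r\ge k/2$. Each bonus is a product of two monotone factors, so its total variation on $I$ is $O(\sqrt{L/k})$. Thus on (6), both $\sum_I|d_t|$ and the net change of $D$ over $I$ are $O(\sqrt{L/k})$.

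Put $b=(w+1)/n$, and let $\phi$ be a convex function with $\phi'(x)=\max\{-b,\min\{x,b\}\}$. The martingale differences $\phi'(D(t))\xi_t\mathbf 1\{t\in I\}$ have predictable bounds whose squares sum to $O(b^2/k)$. By Azuma's inequality, their sum is at least $-O(b\sqrt{L/k})$ except with probability $T^{-5}$. We take a union bound over $i,j,n,k,y$.

In a slot of the group, $\eta/(2n)\le|\xi_t|\le1/n$, and $\phi$ is quadratic between $D(t)$ and $D(t)+\xi_t$. Using convexity in the other slots, we get for all $t\in I$
$$\phi(D(t+1))-\phi(D(t))\ge\phi'(D(t))\xi_t-b|d_t|+\frac{\eta^2}{8n^2}\mathbf 1\{t\text{ is in the group}\}.$$
The left side telescopes to $O(b\sqrt{L/k})$. The group therefore has $O(n^2b\sqrt{L/k})$ slots, which is (7). ∎

### Proof of Lemma 2

**(i)** We bound four kinds of slots.

*Probes.* Their expected number is at most $2\mathrm E[G]/C$, because $\sum_{a\le r}a^{-1/2}\le2\sqrt r$.

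*Slots in which a vacant channel is closed.* These include all slots with no open channel. A vacant closed channel of age $a$ reopens with conditional probability at least $\eta/(C\sqrt a)$. If it does, its spell contributes $\sqrt a$ to $G$. The expected number of these slots is thus at most $(C/\eta)\mathrm E[G]$.

*Regular selections of $A(t)$.* There are at most $h$ in each run, since the channel then closes and cannot reopen during that run. The total is at most $H/2$.

*All other slots.* Here the best vacant channel is open, and a regular selection of a vacant channel is made. The rewards of the regular selections of $i$ made while it is vacant are i.i.d. and subexponential, with mean $\theta_i$. By Bernstein's inequality, all their centered partial sums are at most $H/2$ in absolute value, except with probability $O(1/T)$. Including the blocked selections gives $|Y_i-q_i\theta_i|\le H$, and so
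$$\theta_i\le (Y_i+H)/q_i\le\theta_i+2H/q_i .$$
These slots cost at most $C\big(1+\sum_{q\le T}2H/q\big)=O(HL)$.

**(ii)** Except with probability $CT(1-\eta)^h$, no $h$ successive vacant sensings of a channel are all busy. Then each closing of $i$ requires a slot with $A(t)=i$ since the previous reopening of $i$, or since the start. A reopening requires $A(t)\ne i$. Distinct spells are therefore assigned to distinct runs, and there are at most $S+1$ spells.

A given spell survives $y_a$ vacant slots of age below $2a$ with probability at most $\exp(-y_a\eta/(C\sqrt{2a}))\le T^{-4}$. A union bound over the at most $CT$ spells and over $a$ finishes the proof. ∎

### Proof of Theorem 1

Condition on a path satisfying Lemma 1. The other paths contribute $O(1)$ to the regret. By (3), Lemma 2 applies, so it suffices to show $\mathrm E[G]\lesssim LT^{3/5}$. Since $G\le CT$, we need only count spells on the event of Lemma 2(ii).

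Spells shorter than $2T^{1/10}$ contribute $O((S+1)T^{1/20})=O(LT^{11/20})$. Unfinished spells contribute at most $C\sqrt T$. For a power of two $a\in[T^{1/10},T]$, let $N_a$ be the number of finished spells with length in $[a,2a)$. Put
$$y=y_a,\qquad m=\lceil T/\sqrt y\rceil .$$
For large $T$ we have $y\le a/4$ and $y\le m/2$.

Take such a spell of channel $i$, ending in slot $t$, and let $j=A(t)\ne i$. At most $y$ of its slots are vacant. So the real-time user plays $i$ in at least $3a/4$ of its last $a$ slots, and at least once in $[t-y,t)$.

*Case 1: $n_j(t)\ge\min\{m,n_i(t)\}$.* This minimum is at least $2y$. In each of the slots $u$ just found with $A(u)=i$,
$$n_j(u)\ge n_j(t)-y\ge\tfrac12\min\{m,n_i(u)\},$$
and $j$ is played in $(u,u+a]$. Thus $u$ is counted in Lemma 1(b), with distance $a$. Different spells give different slots. There are therefore $O(LT/\sqrt{am})$ spells in this case.

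*Case 2: $n_j(t)<\min\{m,n_i(t)\}$.* Now $t$ belongs to the set in Lemma 1(a). That set is determined by the path and has $O(L\sqrt{my})$ elements. In any slot, the probability of probing a channel of age at least $a$ is at most $a^{-1/2}$. The expected number of spells in this case is thus $O(L\sqrt{my/a})$.

Both $T/\sqrt m$ and $\sqrt{my}$ are $O(\sqrt T\,y^{1/4})$. Also $N_a\le CT/a$. Hence
$$\sqrt a\,\mathrm E[N_a]\lesssim\min\big\{L^{5/4}\sqrt T\,a^{1/8},\ T/\sqrt a\big\}.$$
The two expressions both equal $LT^{3/5}$ at $a=T^{4/5}/L^2$. The sum over powers of two is geometric on either side of that point, so it is $O(LT^{3/5})$. ∎

### Proof of Theorem 2

Keep $y=\lceil(TL)^{2/5}\rceil$, and put $\ell=y^2$, $\delta=y/T$ and $D=U_1-U_2$. We will use
$$\delta+\sqrt{L/T}=o(1/y),\qquad L^2/\ell=o(\delta),\qquad \sqrt y\,L/\ell\le\delta. \tag{8}$$

**Step 1: Typical states.** Let $\mathcal E$ be the event that $|\hat\mu_i(n)-\beta_i|\le\sqrt{L/n}$ for all $i$ and all $n\le T$. It fails with probability $O(1/T)$.

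On $\mathcal E$ we have $U_1(t)\ge1/2$ for $t\ge\sqrt T$. A play of $i\ne1$ at such a time therefore requires $n_i(t)\le6L/(1/2-\beta_i)^2$. It follows that channels $3,\dots,C$ are played $O(L)$ times after slot $\sqrt T$, and that channel 1 is played in all but $O(\ell/L)$ slots. In particular $U_1(t)=1/2+O(\sqrt{L/T})$ for $t\ge T/4$.

At a play of channel 1 in $[T/4,T/3]$, the inequality $U_2\le U_1$ gives
$$\frac{\sqrt{2\ln t}-\sqrt L}{\sqrt{n_2(t)}}\le(1+o(1))\frac Ly .$$
So there are constants $c_1,c_2>0$ with $c_1\ell/L\le n_2(t)\le c_2\ell/L$ for $T/3\le t\le T$.

For such $t$, the most recent play of channel 2 occurred after slot $\sqrt T$, with $U_2\ge U_1\ge1/2$. That play changed $U_2$ by $O(L/\ell)$, and $U_2$ has only increased since. Hence, on $\mathcal E$,
$$D(t)\le O(\sqrt{L/T})\qquad(T/3\le t\le T). \tag{9}$$

Call a state *typical* if $n_1\ge T/3$, $c_1\ell/L\le n_2\le c_2\ell/L$, and $|\hat\mu_i(n_i)-\beta_i|\le\sqrt{L/n_i}$ for $i=1,2$. Whenever $t\asymp n_1\asymp T$ and $n_2\asymp\ell/L$, differentiating the bonus gives two facts.

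- **(F1)** The passage of one slot raises the bonus of channel 2 by an amount $\asymp 1/(Ty)=\delta/\ell$.
- **(F2)** The bonus of channel 1 changes by $O(\sqrt L\,T^{-3/2})=o(\delta/\ell)$ per slot. In a typical state, $(1/2-\hat\mu_1)/(n_1+1)$ obeys the same bound.

**Step 2: Good starting points.** Let $\tau_u$ be the slot in which channel 1 is played with count $u$. Put $x_u=D(\tau_u)\ge0$ and $\xi_u=(X_{1,u+1}-1/2)/(u+1)$. There are constants $c,c'>0$ such that, on $\mathcal E$ and for $T/3\le u\le2T/3$,
$$x_u+\xi_u-c'(\tau_{u+1}-\tau_u)\frac\delta\ell\ \le\ x_{u+1}\ \le\ \max\Big\{x_u+\xi_u-\frac{c\delta}\ell,\ \delta\Big\}. \tag{10}$$
If channel 2 is not played between $\tau_u$ and $\tau_{u+1}$, this follows from (5), (F1) and (F2). If it is played, then $D\le0$ at its first play, so the left side is at most $0$. After its last play $D\le O(L/\ell)\le\delta$, and $D$ only decreases until $\tau_{u+1}$.

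Let $T/2\le u\le2T/3$ and $u_1=\lceil T/3\rceil$. By (8) and (9), $x_{u_1}=o(T\delta/\ell)$. Iterating the upper bound in (10) from $u_1$ therefore gives
$$x_u\le\delta+\max_{0\le r\le u-u_1}\ \sum_{q=u-r}^{u-1}\Big(\xi_q-\frac{c\delta}{2\ell}\Big).$$
The $\xi_q$ are independent and centered, with $|\xi_q|\le3/(2T)$. By the exponential maximal inequality and $\delta^2T^2=\ell$, the maximum exceeds $z\delta$ with probability at most $e^{-4cz/9}$.

Iterating the lower bound over $\ell$ steps, which take at most $2\ell$ slots, gives
$$x_u\ge\sum_{q=u-\ell}^{u-1}\xi_q-2c'\delta .$$
The sum has standard deviation $\asymp\delta$. By the Berry–Esseen theorem, the right side is at least $\delta$ with probability bounded below.

Call $u$ *good* if $\tau_u\le3T/4$, the state at $\tau_u$ is typical, and $\delta\le x_u\le\kappa\delta$. For a large enough constant $\kappa$, we have shown that each $u\in[T/2,2T/3]$ is good with probability at least a constant $p_0>0$. Goodness is determined by the history before $\tau_u$.

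**Step 3: Holes are likely but unpredictable.** Condition on the history before $t_0=\tau_u$, with $u$ good. In the *window* $[t_0,t_0+\ell)$, consider the *continuation* that runs SL(1) on channels 1 and 2 only, from the same state and with the same stacks. We prove three claims about it, in which $\alpha>0$ is any sufficiently small constant.

- **(A)** With probability at least a constant $p_1>0$, channel 2 is played at least $y$ times.
- **(B)** Channel 2 is played in the first $\alpha\ell$ slots with probability at most $4\alpha$.
- **(C)** For each slot $t\ge t_0+\alpha\ell$ of the window and each $0\le v<y$, the $(v+1)$-th play of channel 2 occurs in slot $t$ with probability $O(1/(\alpha\ell))$.

Let $Z_r$ and $Z'_v$ be the centered sums of the next $r$ samples of channel 1 and the next $v$ samples of channel 2. After $r$ and $v\le y$ plays respectively, (5), (8), (F1) and (F2) give
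$$D=x_u+\frac{Z_r}{u+r}-\frac{Z'_v}{n_2(t_0)+v}+O\Big(\frac{(r+v)\delta}{\ell}\Big)+o(\delta). \tag{11}$$

*Proof of (A).* By Kolmogorov's inequality, $\max_{v\le y}|Z'_v|\le\sqrt y$ with probability at least $3/4$. The third term of (11) is then $O(\delta)$, by (8). Independently, $Z_{\lfloor\ell/2\rfloor}\le-\kappa'y$ with probability bounded below, for any constant $\kappa'$. Suppose both events hold and channel 2 is played fewer than $y$ times. Then channel 1 is played in a slot with $r=\lfloor\ell/2\rfloor$. For large $\kappa'$, (11) gives $D<0$ in that slot, a contradiction.

*Proof of (B).* By (11) with $v=0$, a first play of channel 2 this early requires $Z_r\le-y/4$ for some $r\le\alpha\ell$. Kolmogorov's inequality bounds this probability by $4\alpha$.

*Proof of (C).* Condition also on the stack of channel 2. Let $J_k(s)$ be the index that channel 2 would have in slot $s$ after $k$ further plays, and let $s_k$ be the slot of its $(k+1)$-th play. We first show that
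$$U_1(s_k)\le J_{k'}(s_k)\qquad\text{for all }k'\le k. \tag{12}$$
For $k'=k$ this is the selection rule. For $k'<k$ we use induction on $k$, together with the fact that, at fixed counts, the index with the smaller count rises faster with time. By that fact, $U_1(s)\le J_{k'}(s)$ still holds at $s=s_{k-1}+1$. If $s_k=s$, we are done. Otherwise channel 1 is played at $s$, so $J_k(s)\le U_1(s)\le J_{k'}(s)$. The inequality $J_k\le J_{k'}$ then persists until $s_k$, which proves (12).

Now put $J=\min_{k\le v}J_k$ and
$$r=t-t_0-v,\qquad g=J(t)-\sqrt{\frac{2\ln t}{u+r}} .$$
These quantities are deterministic under the conditioning. We have $r\ge\alpha\ell/2$, and by (8),
$$g\le J_0(t)\le U_1(t_0)+O(\delta)\le\tfrac12+\tfrac1y .$$

Suppose $s_v=t$. By (12), $\hat\mu_1(u+r)\le g$. For $1\le q\le r$, channel 1 was played with count $u+r-q$ in a slot $s\ge t-q-y$, and there $U_1(s)\ge J(s)$. By (F1) and (F2),
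$$\hat\mu_1(u+r-q)\ge g-O\Big(\frac{q+y}{Ty}\Big).$$
Multiplying these two bounds on $\hat\mu_1$ by the respective counts and subtracting gives, for a constant $b$,
$$Z_r-Z_{r-q}\le b(1+q/y)\qquad(1\le q\le r). \tag{13}$$
The same two bounds, with $q=1$, confine $Z_r$ to a deterministic interval of length $O(1)$.

Let $m=\lfloor r/2\rfloor$. We bound the probability that (13) holds for all $q\le m$ by the duality argument for random walks [14]. Let $V$ be a random walk from $0$ with equally likely steps $b/y\pm\frac12$, and let $M$ be its running maximum. The probability in question is $\rho_m$, where
$$\rho_q=\Pr\{\min_{q'\le q}V_{q'}\ge-b\}=\Pr\{V_q\ge M_q-b\}.$$
The second equality follows by reversing the steps. On the last event, $e=\lceil2b+2\rceil$ further upward steps raise $M$ by at least 1. Hence $2^{-e}\rho_q\le\mathrm E[M_{q+e}-M_q]$. Since $\rho_q$ is nonincreasing, summing over $q\le m$ and using Doob's inequality gives
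$$m\rho_m\lesssim\mathrm E[M_{m+e}]\lesssim\sqrt m+m/y\lesssim\sqrt m .$$

These conditions involve only the last $m$ of the $r$ samples. Given those samples, $Z_r$ falls in its prescribed interval with probability $O(r^{-1/2})$, by the bound on the largest binomial probability. The product is $O(1/r)$, which proves (C).

**Step 4: Every policy pays.** Condition again on the history before a good $\tau_u$, and let $k=\lfloor\varepsilon y\rfloor$ for a small constant $\varepsilon\in(0,1)$. Consider the hypothetical behaviour of the best-effort policy if the real-time user stayed on channel 1 throughout the window. Let $P$ consist of the first $k$ slots of the window in which it would select channel 1 or 2, or all such slots if there are fewer. The set $P$ is independent of the unread parts of the stacks.

Let $Q$ consist of the slots of the first $y$ plays of channel 2 in the continuation, or all of them if there are fewer. By (A), (B) and (C),
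$$\Pr\{|Q|=y,\ P\cap Q=\varnothing\}\ge p_1-4\alpha-O\Big(\frac{ky}{\alpha\ell}\Big)\ge\frac{p_1}2, \tag{14}$$
if we choose first $\alpha$ and then $\varepsilon$ small enough.

Call the window *clean* if the actual real-time user plays only channels 1 and 2 in it. Its path then equals the continuation. Suppose the window is clean and the event in (14) holds. Let $t^*$ be the last slot of $Q$, or the $k$-th slot of $P$ if that exists and comes earlier.

Through slot $t^*$, the actual and hypothetical best-effort histories agree, by induction on the slot. Outside $Q$, the real-time user is on channel 1 in both. Inside $Q$, the policy selects a channel $i\ge3$, which is vacant in both.

By slot $t^*$, the policy has therefore either missed the vacant channel 1 in $y$ slots, at cost $1/4$ each, or selected channel 1 or 2 in $k$ slots with $A(t)=1$, at cost at least $1/8$ each. The window costs at least $k/8$.

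Let $u$ range over the multiples of $\ell$ in $[T/2,2T/3]$. The corresponding windows are disjoint. By Step 1, the expected number of good windows that are not clean is $O(L)$, which is $o(T/\ell)$. Thus
$$R^\pi(\Theta_T;T)\ge\frac k8\Big(\frac{p_0p_1}2\Big\lfloor\frac T{6\ell}\Big\rfloor-O(L)\Big)\gtrsim\frac Ty\gtrsim T^{3/5}L^{-2/5}.\qquad∎$$

**Remark:** The last relation in (8) was needed only to obtain $y$ plays in (A). Define the instance with $y=\lceil T^{1/3}L\rceil$ instead. Steps 1 and 2 and claim (B) are unchanged, and (A) holds with one play in place of $y$. In expectation, a constant fraction of the windows then contain the end of a run of length at least $\alpha\ell$. The expected sum of the square roots of the run lengths is therefore $\gtrsim T/y\asymp T^{2/3}/L$, as stated in the Introduction.
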